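\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Max-Information Bounds for Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, asymptotically, the largest approximate max-information that an
$(\eps,\delta)$-differentially private algorithm can have on $n$ independent records.
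Rogers, Roth, Smith and Thakkar gave the first bound on this quantity, in order to correct
the $p$-values of adaptively chosen hypotheses. The best previous bound, due to Lampert,
Cairney-Leeming and Zakerinia, contains an additive term of at least
$n\delta/(\beta-n\delta)$, where $\beta$ is the approximation parameter.

We first remove that term. Whenever $\beta-n\delta\ge e^{-n/50}$, the $\beta$-approximate
max-information is at most $n\kappa+\eps\sqrt{(n/2)\ln(1/(\beta-n\delta))}$, where
$\kappa=\kappa(\eps)\le\eps^2/8$ is explicit and optimal. We then find the limiting
trade-off exactly. The least $\beta$ at which max-information $k$ can be guaranteed is
$n\delta+(1-n\delta)\,\E(1-e^{k-N})_++o(1)$ for an explicit Gaussian variable $N$,
uniformly over bounded $\eps$, all $\delta\le1/n$, and all $k$.
\end{abstract}

\section{Introduction}

In \emph{adaptive data analysis}, the same dataset is used to choose a question and to
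answer it. Classical guarantees assume that the question was fixed in advance, and they can
fail badly when it was not. One remedy is to make the choice with a differentially private
algorithm. The chosen question is then only weakly dependent on the data, and the classical
guarantee survives after a correction. This paper is about the exact strength of that
dependence, as measured by max-information.

\subsection{Max-Information and Post-Selection Hypothesis Testing}

Let $\cA:\cX^n\to\cY$ be a randomized algorithm and $\bX$ a random dataset. We write $P$ for
the joint law of $(\bX,\cA(\bX))$ and $Q$ for the product of its two marginals. Information
is measured in nats.

\begin{defn}[Approximate Max-Information \cite{DFH15}]
The quantity $I_\infty^\beta(\bX;\cA(\bX))$ is the infimum of all $k$ such that
$P(\cO)\le e^kQ(\cO)+\beta$ for every event $\cO\subseteq\cX^n\times\cY$. Its supremum over
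all product distributions $\bX\sim\cP^n$ is denoted $I^\beta_{\infty,P}(\cA,n)$.
\end{defn}

Suppose that $\cA$ selects a hypothesis test, and that we reject when the $p$-value is at
most $\gamma$. A false discovery has probability at most $\gamma$ under $Q$, and hence at
most $e^k\gamma+\beta$ under $P$ \cite{RRST16}. Every additive loss in $k$ is therefore paid
for exponentially in the rejection threshold.

For $(\eps,0)$-differentially private algorithms, Dwork et al.\ \cite{DFH15} proved the bound
$n\eps^2/2+\eps\sqrt{(n/2)\ln(2/\beta)}$. The main theorem of Rogers, Roth, Smith and Thakkar
\cite[Theorem 3.1]{RRST16} covers $(\eps,\delta)$-differential privacy with
$0<\delta<\eps\le1/2$, and gives
\begin{equation}\label{eq:rrst}
I^\beta_{\infty,P}(\cA,n)=O\big(n\eps^2+n\sqrt{\delta/\eps}\big)
\quad\text{for}\quad \beta=e^{-\eps^2n}+O\big(n\sqrt{\delta/\eps}\big).
\end{equation}
The strongest bound that we know of is the following recent one.

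\begin{theorem}[{Lampert, Cairney-Leeming and Zakerinia \cite[Theorem 1]{LCZ26}}]\label{thm:lcz}
If $\cA$ is $(\eps,\delta)$-differentially private and $\beta=n\delta+\beta_0<1$ with
$\beta_0>0$, then
\[
I^\beta_{\infty,P}(\cA,n)\le\min\Big\{n\eps,\ \frac{n\eps^2}{8}
+\eps\sqrt{\frac n2\ln\frac1{\beta_0}}
+\frac{n\delta}{\beta_0}\Big(e^{2\eps}+\eps-1+e^{\sqrt{32\ln(1/\beta_0)/n}}\Big)\Big\}.
\]
No finite bound is possible when $\beta<n\delta$.
\end{theorem}

This leaves two questions. Is the term $n\delta/\beta_0$ necessary? And what is the true
worst-case value?

\subsection{Our Results}

We answer the first question for finite $n$, and the second as $n\to\infty$. Define
\begin{equation}\label{eq:constants}
\omega=\frac{\eps}{1-e^{-\eps}},\qquad \kappa=\omega-1-\ln\omega,\qquad
\sigma^2=(\omega-1)(1+\eps-\omega).
\end{equation}
Then $\kappa\le\eps^2/8$ and $\sigma\le\eps/2$, and both are asymptotic equalities as
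$\eps\to0$.

\medskip\noindent\textbf{Theorem \ref{thm:finite} (Informal).}
\emph{If $\cA$ is $(\eps,\delta)$-differentially private and $e^{-n/50}\le\beta_0<1$, then}
\[
I^{n\delta+\beta_0}_{\infty,P}(\cA,n)\le n\kappa+\eps\sqrt{\frac n2\ln\frac1{\beta_0}}.
\]

The right side does not depend on $\delta$. For $\beta_0<e^{-n/50}$, the bound $n\eps$ of
Theorem~\ref{thm:lcz} is at most $\eps\sqrt{50n\ln(1/\beta_0)}$. So the max-information is
$O(n\eps^2+\eps\sqrt{n\ln(1/\beta_0)})$ for every $\beta_0$. In particular, the term
$n\sqrt{\delta/\eps}$ in \eqref{eq:rrst} can be deleted from the bound, and replaced by
$n\delta$ in $\beta$.

For the second result, let $B_n(\eps,\delta,k)$ be the supremum of $P(\cO)-e^kQ(\cO)$ over
all domains, $(\eps,\delta)$-differentially private algorithms, product distributions and
events. This is the least $\beta$ for which privacy implies $I^\beta_{\infty,P}(\cA,n)\le k$.

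\medskip\noindent\textbf{Theorem \ref{thm:limit} (Informal).}
\emph{Let $N$ be Gaussian with mean $n\kappa$ and variance $n\sigma^2$. Uniformly over
bounded $\eps$, all $\delta\le1/n$ and all $k$,}
\[
B_n(\eps,\delta,k)=n\delta+(1-n\delta)\,\E(1-e^{k-N})_++o(1).
\]

Solving for $k$ gives the worst-case max-information. We write $\Phi$ for the standard normal
distribution function.

\begin{corollary}\label{cor:value}
Let $I^*_n$ be the supremum of $I^\beta_{\infty,P}(\cA,n)$ over all
$(\eps,\delta)$-differentially private algorithms. Let $n\to\infty$ with $\beta<1$ fixed,
$\eps=\eps_n$ bounded, and $n\delta\to\lambda<\beta$.
\begin{enumerate}
\item If $\eps\sqrt n\to\infty$, then
$I_n^*=n\kappa+\sigma\sqrt n\,\Phi^{-1}\big(\frac{1-\beta}{1-\lambda}\big)+o(\eps\sqrt n)$.
\item If $\eps\sqrt n\to2\mu\in(0,\infty)$, then $I_n^*$ converges to the unique solution $k$ of
\[
\Phi\Big(\frac\mu2-\frac k\mu\Big)-e^k\,\Phi\Big(-\frac\mu2-\frac k\mu\Big)
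=\frac{\beta-\lambda}{1-\lambda}.
\]
\end{enumerate}
\end{corollary}

\subsubsection{Further Interpretation}

Part 1 of the corollary shows that the coefficient $\kappa$ in Theorem~\ref{thm:finite} is
optimal for every $\eps$. Taking $\eps$ and $\beta_0$ small, it also shows that the $1/2$
under the square root cannot be replaced by a smaller absolute constant.

The gain over Theorem~\ref{thm:lcz} can be unbounded. With $\eps=n^{-1/2}$, $n\delta$
constant and $\beta_0=1/n$, that theorem gives $\sqrt n$, whereas Theorem~\ref{thm:finite}
gives $O(\sqrt{\ln n})$. The gain is also visible at conventional levels. For
$\eps=n^{-1/2}$, $n\delta=0.04$, $\beta=0.05$ and large $n$, the earlier bound is about
$5.64$, our finite-sample bound is about $1.64$, and the true value is about $0.91$.

The asymptotically worst algorithm is simple: with probability $n\delta$ it publishes one
random record, and otherwise it applies a form of randomized response to every record. The
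difficulty is in the upper bound. An algorithm might try to spend its $\delta$ only on those
outcomes where it would otherwise have revealed little. The factor $1-n\delta$ says that this
gains nothing in the limit.

Our results have two limitations. The sharp finite-sample constants are proved only for
$\beta_0\ge e^{-n/50}$, and we give no rate for the $o(1)$ in the upper bound of
Theorem~\ref{thm:limit}.

\subsection{Other Related Work}

Rogers et al.\ \cite{RRST16} expose the records one at a time and analyze the resulting
likelihood ratios, as we do. They also show that independence of the records cannot be
dropped. Bun et al.\ \cite{BGH23} use their bound to turn private algorithms into replicable
ones. For the analogous question about mutual information, see Feldman, Lyu and Talwar
\cite{FLT26}.

Ghazi et al.\ \cite[Lemma 14]{GKK23} obtained an additive error $O(n\delta)$ for the related
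notion of sample perfect generalization, when $\eps\sqrt{n\ln(1/\delta)}$ is small. Their
proof modifies the likelihood of each output to make it multiplicatively Lipschitz.
Lemma~\ref{lem:repair} is a version of that idea with the exact constant that we need.
Repairing a function one coordinate at a time is also familiar from Lipschitz testing
\cite{JR13}, and our contraction argument is that of Crandall and Tartar \cite{CT80}.

Two-valued likelihood ratios and the constant $\kappa$ come from the composition theory of
bounded-range mechanisms \cite{DR19,DDR20}. At $\delta=0$, the bound of
Theorem~\ref{thm:finite} is a composition bound of \cite{DDR20}, with records in place of
mechanisms. Gaussian limits for composition are due to, among others, Dong, Roth and Su
\cite{DRS22}. There the failure probabilities accumulate to $1-e^{-n\delta}$, while here they
accumulate to $n\delta$. Section~\ref{sec:bounded} borrows the hypercontractive treatment of
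small influences from \cite{KKL88,Fri98}, and uses a supersample as in \cite{SZ20}. Both of
our Gaussian comparisons follow Lindeberg's replacement method.

\section{Preliminaries}

Throughout, $\eps>0$ and $c=e^\eps$. The entries of $\bX=(X_1,\dots,X_n)$ are independent;
the upper bounds do not require them to be identically distributed. We write $\bX^{(i)}$ for
$\bX$ with its $i$th entry independently resampled. Standard tools are collected in
Appendix~\ref{app:tools}.

\begin{defn}[Differential Privacy \cite{DMNS06,DKM06}]
Call two datasets neighbors if they agree in all but at most one entry. An algorithm $\cA$ is
$(\eps,\delta)$-differentially private if
$\Pr[\cA(\bx)\in S]\le c\Pr[\cA(\bx')\in S]+\delta$ for all neighbors $\bx,\bx'$ and all
events $S$.
\end{defn}

For upper bounds we may assume that all spaces are finite and all points have positive
probability. Indeed, any event can be approximated under $P+Q$ by a finite union of
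rectangles, and such a union depends only on finite partitions of $\cX$ and $\cY$. Discard
the null cells. Given a cell for each record, draw each record from its conditional law in
that cell, run $\cA$, and report the cell of the output. This finite algorithm is
$(\eps,\delta)$-differentially private, and it gives the approximating event the same two
probabilities.

\begin{defn}[Violation]
For a function $f\ge0$ of one record, let $v(f)=\E(f(X)-cf(X'))_+$, where $X'$ is an
independent copy of $X$. For a function $f\ge0$ of the dataset, let
\[
V_i(f)=\E\big(f(\bX)-cf(\bX^{(i)})\big)_+,\qquad V(f)=\sum_{i=1}^nV_i(f).
\]
\end{defn}

We use three elementary properties, the first of which is Jensen's inequality:
\begin{gather}
V_i\big(\E[f\mid X_1,\dots,X_i]\big)\le V_i(f),\label{eq:jensen}\\
V(\min\{f,g\})\le V(f)+V(g),\label{eq:min}\\
V_i(f)=\int_0^\infty\Pr\big[f(\bX)>t\ge cf(\bX^{(i)})\big]\,dt.\label{eq:layers}
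\end{gather}

Let $L_y(\bx)=\Pr[\cA(\bx)=y]/\Pr[\cA(\bX)=y]$. This is the density of $P$ with respect to
$Q$, and $\E L_y=1$ for each $y$. Write $\E_y$ for the average over the marginal law of the
output. Privacy enters our upper bounds only through the next claim.

\begin{claim}\label{claim:dp}
If $\cA$ is $(\eps,\delta)$-differentially private, then $\E_yV(L_y)\le n\delta$.
\end{claim}
\begin{proof}
For neighbors $\bx,\bx'$ we have $\sum_y(\Pr[\cA(\bx)=y]-c\Pr[\cA(\bx')=y])_+\le\delta$.
Averaging over $(\bx,\bx')=(\bX,\bX^{(i)})$ gives $\E_yV_i(L_y)\le\delta$.
\end{proof}

Call a function of one record \emph{two-level} if its values lie in $\{b,bc\}$ for some
$b>0$, and \emph{three-level} if they lie in $\{b/c,b,bc\}$. Let $R$ be two-level with mean
one, and put $\pi=\E[R\,\one\{R=bc\}]$. Then $b=1-\pi+\pi/c$. Under the measure with density
$R$, the variable $\ln R$ equals $\ln b$ plus $\eps$ times a Bernoulli$(\pi)$ variable. Its
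variance is $\eps^2\pi(1-\pi)$ and its mean is
\[
D(\pi)=\pi\eps+\ln(1-\pi+\pi/c)\ge0.
\]
We have $D''\le-(1-1/c)^2$, and $D'$ vanishes at $\pi^*=(\omega-1)/\eps$. The mean and
variance at $\pi^*$ are the numbers $\kappa$ and $\sigma^2$ of \eqref{eq:constants}. Hence
\begin{equation}\label{eq:concave}
\kappa-D(\pi)\ge\tfrac12(1-1/c)^2(\pi-\pi^*)^2.
\end{equation}
Hoeffding's lemma gives $\kappa\le\eps^2/8$. It also gives, for every such $R$ and all $s>0$,
\begin{equation}\label{eq:twolevel}
\E R^{1+s}\le M_s:=\exp(s\kappa+s^2\eps^2/8).
\end{equation}

\section{A Finite-Sample Bound for $(\eps,\delta)$-Differentially Private Algorithms}

\begin{theorem}\label{thm:finite}
Let $\cA$ be $(\eps,\delta)$-differentially private and let $\bX$ have independent entries.
For $\beta_0\in[e^{-n/50},1)$, put $k(\beta_0)=n\kappa+\eps\sqrt{(n/2)\ln(1/\beta_0)}$. Then
every event $\cO$ satisfies
\[
P(\cO)\le n\delta+\max\big\{\beta_0,\ e^{k(\beta_0)}Q(\cO)\big\}.
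\]
In particular, $I^{n\delta+\beta_0}_{\infty,P}(\cA,n)\le k(\beta_0)$.
\end{theorem}

The plan is to show that \emph{every} function of one record obeys \eqref{eq:twolevel} once
we discard an amount of mass no larger than its violation. Lemmas~\ref{lem:clip} and
\ref{lem:three} reduce this, with no loss, to three-level functions. Lemma~\ref{lem:moment}
settles that case, and an induction over the records finishes the proof.

For a nonzero function $f\ge0$ of one record, define its \emph{clipping}
\[
\bar f=\min\{\max\{f,a\},c^2a\},\qquad\text{where $a>0$ is chosen so that }\E\bar f=\E f.
\]
A suitable $a\in[c^{-2}\E f,\E f]$ exists by continuity. The formula is pointwise monotone in
$a$, so all suitable $a$ give the same function. Set $\bar0=0$. Clipping commutes with
multiplication by positive constants.

\begin{lemma}\label{lem:clip}
For functions $f,g\ge0$ of one record:
\begin{enumerate}
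\item $\E(f-\bar f)_++v(\bar f)\le v(f)$;
\item $\E(\bar f-\bar g)_+\le\E(f-g)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, put $\eta=\E(f-\bar f)_+=\E(f-c^2a)_+=\E(a-f)_+$. By \eqref{eq:layers},
\[
v(f)=\int_0^\infty\Pr[f>t]\,\Pr[f\le t/c]\,dt.
\]
The range $ca\le t<c^2a$ contributes exactly $v(\bar f)$. The range $t\ge c^2a$ contributes
at least $\eta\Pr[f\le ca]$, and the range $t<ca$ at least $c\eta\Pr[f>ca]$. These last two
amounts sum to at least $\eta$.

For part 2, note that $a$ is a zero of $\E(a-f)_+-\E(f-c^2a)_+$. This expression is
nondecreasing in $a$ and nonincreasing in $f$. So if $f\le h$, the parameter for $h$ can be
taken at least as large as the one for $f$, and $\bar f\le\bar h$. Taking $h=\max\{f,g\}$,
we get $\E(\bar f-\bar g)_+\le\E(\bar h-\bar g)=\E(h-g)=\E(f-g)_+$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $R\ge0$ have mean one and $\max R\le c^2\min R$. Then $R$ is a convex combination
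$\sum_jw_jR_j$ of three-level functions of mean one, with $v(R)=\sum_jw_jv(R_j)$.
\end{lemma}
\begin{proof}
For each ordered pair of points $x,x'$, impose the constraint $f(x)\le c^2f(x')$. Also impose
one of $f(x)\le cf(x')$ and $f(x)\ge cf(x')$, choosing one that $R$ satisfies. Together with
$f\ge0$ and $\E f=1$, these constraints define a polytope containing $R$. Its members are
strictly positive, and $v$ is linear on it. So it suffices to show that each vertex $f$ is
three-level.

Join $x$ to $x'$ when $f(x)/f(x')\in\{c^{\pm1},c^{\pm2}\}$. If this graph had a component $S$
other than the whole space, then both functions $f\pm\tau f\cdot(\one_S-\E[f\one_S])$ would
lie in the polytope for small $\tau>0$, and $f$ would not be a vertex. Thus the graph is
connected. All ratios of values of $f$ are then integer powers of $c$, and none exceeds $c^2$.
\end{proof}

\begin{lemma}\label{lem:moment}
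Let $0<s\eps\le2/5$ and $r=1+s$. For every function $f\ge0$ of one record there is a function
$h\ge0$ with
\[
\E(f-h)_+\le v(f)\qquad\text{and}\qquad\|h\|_r\le M_s^{1/r}\,\E f.
\]
\end{lemma}
\begin{proof}
The statement is invariant under scaling, and trivial for $f=0$. If $\E f=1$, write
$\bar f=\sum_jw_jR_j$ as in Lemma~\ref{lem:three}. If $h_j$ works for $R_j$, then
$\sum_jw_jh_j$ works for $f$, by convexity and part 1 of Lemma~\ref{lem:clip}. So we may
assume that $f$ takes the values $1/c,1,c$ with probabilities $z,1-p-z,p$. Then
\[
v(f)=pz(c-1),\qquad \E f=m(p,z):=1+(1-1/c)(cp-z).
\]
Obtain $h$ by lowering the value $c$ to $(1-z)c+z$. This removes mass exactly $v(f)$. Since
$((1-z)c+z)^r\le(1-z)c^r+z$, we have
\[
\E h^r\le H(p,z):=1+(c^r-1)\big(p(1-z)-zc^{-r}\big).
\]
It remains to prove $H\le M_sm^r$. When $pz=0$, the function $f$ is two-level and
$H=\E f^r$, so this is \eqref{eq:twolevel}.

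In the quadrant $p,z\ge0$, the level set of $m$ through our point is a ray with direction
$(1,c)$. It starts at one of the points with $pz=0$ just treated. The derivative of $H$ in
this direction is $(c^r-1)(1-z-cp-c^{-s})$. So the maximum of $H$ on the ray is attained at
its start or on the segment $z+cp=1-c^{-s}$.

Parametrize this segment by $u=1-z\in[c^{-s},1]$. Along it, $m$ is affine in $u$ and
\[
H=c^{-r}+\frac{c^r-1}{c}\,u^2.
\]
Both endpoints correspond to two-level functions. It therefore suffices to show that
$H^{1/r}$ is convex in $u$. Its second derivative has the sign of
$c^{-r}-(1-2/r)\frac{c^r-1}{c}u^2$, which is nonnegative provided that
\[
\frac{s-1}{s+1}\,c^s(c^r-1)\le1.
\]
This is clear for $s\le1$. For $s>1$, put $t=s\eps$ and use $c^r-1\le r\eps c^r$. The left
side is then at most
$(t-\eps)e^{2t+\eps}\le te^{2t}(1-\eps)e^\eps\le\frac25e^{4/5}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
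Let $\ell=\ln(1/\beta_0)$ and $s=\sqrt{8\ell/n}/\eps$. Since $\ell\le n/50$, we have
$s\eps\le2/5$. Let $q=(1+s)/s$ be the exponent conjugate to $r=1+s$. By
Lemma~\ref{lem:moment} and H\"older's inequality, functions $f\ge0$ and $0\le U\le1$ of one
record satisfy
\begin{equation}\label{eq:holder}
\E[fU]\le v(f)+\E f\cdot\min\{1,M_s^{1/r}\|U\|_q\}.
\end{equation}

Fix $y$, and let $\cO_y=\{\bx:(\bx,y)\in\cO\}$ and $f_i=\E[L_y\mid X_1,\dots,X_i]$. Define
$U_n=\one_{\cO_y}$ and
\[
U_{i-1}=\min\big\{1,\ M_s^{1/r}\,\E[U_i^q\mid X_1,\dots,X_{i-1}]^{1/q}\big\}.
\]
Apply \eqref{eq:holder} to the $i$th record, with the earlier ones fixed, and use
\eqref{eq:jensen}. This gives $\E[f_iU_i]\le V_i(L_y)+\E[f_{i-1}U_{i-1}]$. We also have
$\E U_{i-1}^q\le M_s^{1/s}\E U_i^q$ and $f_0=1$. Therefore
\[
\E[L_y\one_{\cO_y}]\le V(L_y)+\big(M_s^{n/s}\Pr[\bX\in\cO_y]\big)^{1/q}.
\]
Average over $y$, using Claim~\ref{claim:dp} and concavity, to get
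$P(\cO)\le n\delta+(M_s^{n/s}Q(\cO))^{1/q}$. Our choice of $s$ gives
$k(\beta_0)=n\kappa+ns\eps^2/8+\ell/s$, that is, $M_s^{n/s}=e^{k(\beta_0)}\beta_0^{1/s}$. Thus
\[
P(\cO)\le n\delta+\beta_0^{1/(1+s)}\big(e^{k(\beta_0)}Q(\cO)\big)^{s/(1+s)},
\]
and a weighted geometric mean of two numbers is at most their maximum.
\end{proof}

Because the theorem has a maximum in place of a sum, the significance level need not be split
between $\beta_0$ and the rejection threshold.

\begin{corollary}
Suppose that an $(\eps,\delta)$-differentially private algorithm selects a hypothesis test,
and that $\beta_0=\alpha-n\delta\in[e^{-n/50},1)$. If we reject when the $p$-value is at most
$\gamma(\alpha)=\beta_0e^{-k(\beta_0)}$, then a false discovery has probability at most
$\alpha$.
\end{corollary}
\begin{proof}
Let $\cO$ be the event that the selected null hypothesis is true and is rejected. Then
$Q(\cO)\le\gamma(\alpha)$, so $P(\cO)\le n\delta+\beta_0$.
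\end{proof}

\section{The Exact Asymptotic Trade-Off and a Matching Lower Bound}

In this section $N$ is Gaussian with mean $n\kappa$ and variance $n\sigma^2$, and $Z$ is
standard Gaussian.

\begin{theorem}\label{thm:limit}
For every $\eps_0>0$,
\[
\lim_{n\to\infty}\ \sup_{0<\eps\le\eps_0,\ 0\le\delta\le1/n,\ k\in\mathbb R}
\Big|B_n(\eps,\delta,k)-n\delta-(1-n\delta)\,\E(1-e^{k-N})_+\Big|=0.
\]
\end{theorem}

Implicit constants may depend on $\eps_0$. Note that $\kappa$ and $\sigma^2$ are both
$\Theta(\eps^2)$ on $(0,\eps_0]$. We begin with the construction that gives the lower bound.
The upper bound will follow from a statement about a single likelihood ratio.

\begin{lemma}\label{lem:single}
Uniformly over $\eps\in(0,\eps_0]$, $K>0$, products of $n$ finite probability spaces, and
functions $f\ge0$ with $\E f=1$,
\[
\E\min\{f,K\}\ge(1-V(f))\,\E\min\{1,Ke^{-N}\}-o(1).
\]
\end{lemma}

It is enough to show that every sequence of instances with $n\to\infty$ has a subsequence on
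which this inequality holds. It is trivial if $V(f)\ge1-o(1)$. We may thus assume that
$V(f)\le1$ converges to some $\lambda<1$, and that $\eps\sqrt n$ converges in $[0,\infty]$.
Section~\ref{sec:large} treats an infinite limit and Section~\ref{sec:bounded} a finite one.
Both use the repair lemma of Section~\ref{sec:repair}.

\subsection{The Extremal Algorithm}

\begin{lemma}\label{lem:lower}
For $\delta\le1/n$, we have
$B_n(\eps,\delta,k)\ge n\delta+(1-n\delta)\E(1-e^{k-N})_+-O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let the records be uniform on the circle $\mathbb R/\mathbb Z$, and let $R^*$ be a two-level
density on the circle with parameter $\pi^*$. With probability $n\delta$, the algorithm
outputs $(i,x_i)$ for a uniformly random $i\in[n]$. Otherwise it outputs
$(x_1+W_1,\dots,x_n+W_n)$, where the $W_i$ are independent with density $R^*$. The output
also names the branch taken. The first branch is $(0,1/n)$-differentially private and the
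second is $(\eps,0)$-differentially private. So the mixture is $(\eps,\delta)$-differentially
private.

Let $\cO$ contain the first-branch outcomes $(\bx,(i,w))$ with $w=x_i$. These have
$P$-measure $n\delta$ and $Q$-measure zero. Add the second-branch outcomes $(\bx,y)$ with
$\sum_i\ln R^*(y_i-x_i)>k$. The output of that branch is marginally uniform, so
\[
P(\cO)-e^kQ(\cO)=n\delta+(1-n\delta)\,\E(1-e^{k-S})_+,\qquad S=\sum_i\ln R^*(W_i).
\]
By the Berry--Esseen theorem, the distribution functions of $S$ and $N$ differ by
$O(n^{-1/2})$. The lemma follows because $t\mapsto(1-e^{k-t})_+$ is monotone with values in
$[0,1]$.
\end{proof}

\subsection{Repairing a Likelihood Ratio}\label{sec:repair}

\begin{lemma}\label{lem:repair}
For every function $f\ge0$ of the dataset there is a function $\tilde f\ge0$ such that
$\tilde f(\bx)\le c^2\tilde f(\bx')$ for all neighbors $\bx,\bx'$, and
\[
\E\tilde f=\E f,\qquad \E(f-\tilde f)_+\le V(f),\qquad V(\tilde f)\le V(f).
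\]
\end{lemma}
\begin{proof}
A \emph{line in direction $i$} is obtained by fixing all records except the $i$th. For
$i=1,\dots,n$ in turn, clip the current function on every line in direction $i$. This
preserves the mean.

Consider step $i$. Let $g,g'$ be the restrictions of the current function to two such lines
that differ only in record $j\ne i$. Part 2 of Lemma~\ref{lem:clip} gives
$\E(\bar g-t\,\overline{g'})_+\le\E(g-tg')_+$ for all $t>0$. With $t=c$, this shows that
$V_j$ does not increase. With $t=c^2$, it shows that a ratio bound already established in
direction $j$ is preserved. The step itself establishes the ratio bound in direction $i$. By
part 1 of Lemma~\ref{lem:clip}, it does not increase $V_i$, and the mass that it removes is
at most the current value of $V_i$, which is at most $V_i(f)$. Summing over the steps
completes the proof.
\end{proof}

\subsection{The Case $\eps\sqrt n\to\infty$}\label{sec:large}

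Here bounded errors in the log-likelihood ratio are negligible. The obstacle is that its
conditional variances might be chosen adaptively. The next claim shows that moving a
conditional variance away from $\sigma^2$, in either direction, has a cost in the conditional
mean.

\begin{claim}\label{claim:step}
There are $s_0,C>0$, depending only on $\eps_0$, with the following property. Let $R\ge0$ be
a function of one record with mean one, and let $\zeta=\ln\bar R-\kappa$. Then for
$|s|\le s_0$,
\[
\E[R\,(\zeta+s\zeta^2)]\le s\sigma^2+Cs^2\eps^2+Cv(R).
\]
\end{claim}
\begin{proof}
Let $\phi(x)=x(\ln x-\kappa)+sx(\ln x-\kappa)^2$, so that
$\phi''(x)=(1+2s+2s(\ln x-\kappa))/x$. For small $s_0$, the function $\phi$ is convex on
$[c^{-2},c^2]$, with bounded first and second derivatives. Since $\zeta$ is bounded and
$\E|R-\bar R|\le2v(R)$, the left side of the claim is $\E\phi(\bar R)+O(v(R))$. By convexity,
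Lemma~\ref{lem:three}, and $v(\bar R)\le v(R)$, it suffices to bound $\E\phi(R)$ for
three-level $R$ of mean one.

First let $R$ be two-level with parameter $\pi$, and put $\Delta=\kappa-D(\pi)\in[0,\kappa]$.
If $s_0\kappa\le1/2$, then
\[
\E\phi(R)=-\Delta+s\big(\eps^2\pi(1-\pi)+\Delta^2\big)
\le s\sigma^2+|s|\eps^2|\pi-\pi^*|-\Delta/2
\le s\sigma^2+O(s^2\eps^2),
\]
where the last step uses \eqref{eq:concave}.

Now let $R$ take its top and bottom levels with probabilities $p$ and $z$, so that
$v(R)=\Theta(\eps pz)$. Let $\tau>0$ be a constant. If $\max\{p,z\}<\tau$, then $R$ has
variance $O(\tau\eps^2)$. For $\tau$ and $s_0$ small enough, Taylor's theorem at $1$ gives
\[
\E\phi(R)\le-\kappa+s\kappa^2+O(\tau\eps^2)\le-\kappa/2\le s\sigma^2.
\]
If $\max\{p,z\}\ge\tau$, move the less likely outer level to the middle level and
renormalize. The result is two-level, and its $L_1$ distance from $R$ is
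$O(\eps\min\{p,z\})=O(v(R)/\tau)$. Since $\phi$ is Lipschitz, the two-level bound finishes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single} when $\eps\sqrt n\to\infty$]
Let $g=\min\{f,\tilde f\}$ and $m=\E g$. By Lemma~\ref{lem:repair} and \eqref{eq:min}, we
have $1-V(f)\le m\le1$ and $V(g)\le2$. In particular, $m$ is bounded away from zero for large
$n$. Write $\Pr'$ and $\E'$ for the measure with density $g/m$, and put $S=\ln(g/m)$. Then
\begin{equation}\label{eq:tilt}
\E\min\{f,K\}\ge m\,\E'\min\{1,K/g\}\ge(1-V(f))\,\E'\min\{1,Ke^{-S}\}.
\end{equation}

Let $g_i$ and $\tilde f_i$ be the conditional expectations of $g$ and $\tilde f$ given
$X_1,\dots,X_i$, under the original measure. Under $\Pr'$, the conditional density of $X_i$
given the past is $R_i=g_i/g_{i-1}$, and $S=\sum_i\ln R_i$. Regard $R_i$ as a function of the
$i$th record, and put $v_i=v(R_i)$ and $\zeta_i=\ln\bar R_i-\kappa$. Then $|\zeta_i|=O(\eps)$,
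and \eqref{eq:jensen} gives
\begin{equation}\label{eq:budget}
\textstyle\E'\sum_iv_i\le V(g)/m=O(1).
\end{equation}

\emph{Clipping changes the sum little.} We have $g_i\le\tilde f_i\le c^2\tilde f_{i-1}$, so
$R_i\le c^2\tilde f_{i-1}/g_{i-1}$. Under $\Pr'$, the process $\tilde f_i/g_i$ is a
nonnegative supermartingale that starts at $1/m$. Ville's inequality gives
$\Pr'[\max_iR_i>b]\le c^2/(mb)$ for all $b>0$. Since $\bar R_i\ge c^{-2}$,
Lemma~\ref{lem:clip} also gives
\[
\E'\big[(\ln(R_i/\bar R_i))_+\one\{R_i\le b\}\mid\text{past}\big]
\le bc^2\,\E\big[(R_i-\bar R_i)_+\mid\text{past}\big]\le bc^2v_i.
\]
By these two estimates and \eqref{eq:budget}, the variable $(S-n\kappa-\sum_i\zeta_i)_+$ is
bounded in $\Pr'$-probability.

\emph{Comparison with a Gaussian.} Let $w=\sigma\sqrt n$, which tends to infinity. Fix a
logistic function $\psi(x)=1/(1+e^{-(x-x_0)/\theta})$ with $\theta>0$, and let constants
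depend on it. Define
\[
u_i(x)=\E\,\psi\big((x+\sigma\sqrt{n-i}\,Z)/w\big).
\]
The $j$th derivative of $u_i$ is $O(w^{-j})$ for $j\le3$, and so
$u_{i-1}=u_i+\frac12\sigma^2u_i''+O(n^{-3/2})$. Since $|\psi''|\le\psi'/\theta$, we have
$u_i'>0$ and $u_i''/u_i'=O(1/w)$. Condition on the past, let $x=\sum_{j<i}\zeta_j$, and apply
Claim~\ref{claim:step} with $s=u_i''(x)/(2u_i'(x))$. For large $n$,
\begin{align*}
\E'[u_i(x+\zeta_i)\mid\text{past}]
&=u_i(x)+u_i'(x)\,\E'[\zeta_i+s\zeta_i^2\mid\text{past}]+O(n^{-3/2})\\
&\le u_{i-1}(x)+O\Big(\frac1{nw}+\frac{v_i}{w}+n^{-3/2}\Big).
\end{align*}
Summing over $i$ and using \eqref{eq:budget}, we get
$\E'\psi(\sum_i\zeta_i/w)\le\E\psi(Z)+o(1)$. The function $\psi$ is increasing, bounded and
Lipschitz, so the previous step lets us replace $\sum_i\zeta_i$ by $S-n\kappa$.

Letting $\psi$ approach a step function gives
$\limsup\Pr'[S>n\kappa+tw]\le1-\Phi(t)$ for each fixed $t$. By monotonicity in $t$ and
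continuity of $\Phi$, it follows that $\Pr'[S>x]\le\Pr[N>x]+o(1)$ uniformly in $x$. The map
$x\mapsto\min\{1,Ke^{-x}\}$ is nonincreasing with values in $[0,1]$. Hence
$\E'\min\{1,Ke^{-S}\}\ge\E\min\{1,Ke^{-N}\}-o(1)$, and \eqref{eq:tilt} completes the proof.
\end{proof}

\subsection{The Case $\eps\sqrt n\to2\mu<\infty$}\label{sec:bounded}

Now bounded jumps of the likelihood ratio matter. We confine them to a few coordinates, and
reveal those coordinates first. Define
\[
\Psi(x)=\E\min\{xe^{\mu Z-\mu^2/2},K\}.
\]
This function is concave and nondecreasing with $\Psi(0)=0$, so
\begin{equation}\label{eq:Psi}
\Psi(x)\ge\Psi(1)\min\{x,1\}.
\end{equation}
A Gaussian change of measure gives $\Psi(1)=\E\min\{1,Ke^{-\mu Z-\mu^2/2}\}$. Since
$n\kappa\to\mu^2/2$ and $n\sigma^2\to\mu^2$, this equals $\E\min\{1,Ke^{-N}\}+o(1)$,
uniformly in $K$. Our goal is thus
\begin{equation}\label{eq:goal}
\E\min\{f,K\}\ge(1-\lambda)\Psi(1)-o(1).
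\end{equation}
Both sides are monotone in $K$, and $\Psi(1)$ goes continuously from $0$ to $1$ as $K$ goes
from $0$ to $\infty$. So it suffices to treat a fixed $K$. We start with bounded functions on
a fixed alphabet, and then remove the two restrictions in turn.

\begin{claim}\label{claim:grid}
Fix $b>0$ and an integer $d\ge2$, and give $[d]^n$ the uniform measure. Uniformly over
$g:[d]^n\to[0,b]$,
\begin{equation}\label{eq:grid}
\E\min\{g,K\}\ge\Psi(1)\big(\min\{\E g,1\}-V(g)\big)-o(1).
\end{equation}
\end{claim}
\begin{proof}
We may assume that $V(g)\le1$. Fix $\rho\in(0,1)$, and let $h=T_\rho g$, where $T_\rho$ is
the noise operator of Appendix~\ref{app:tools}. Observe that
\begin{equation}\label{eq:diff}
\big(g(\bX)-g(\bX^{(i)})\big)_+\le(c-1)b+\big(g(\bX)-cg(\bX^{(i)})\big)_+.
\end{equation}
By Lemma~\ref{lem:noise},
\begin{equation}\label{eq:smooth}
\|h-g\|_2^2\le(1-\rho)\big(2n(c-1)^2b^2+2bV(g)\big)=O(1-\rho),
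\end{equation}
with a constant independent of $\rho$. Later constants may depend on $\rho$.

\emph{Violations outside a small set of coordinates.} Let $J=\{i:V_i(g)>n^{-1/4}\}$, so that
$|J|\le n^{1/4}$. Define $e_i=(\max_{x_i}g-c\min_{x_i}g)_+$, a function of the coordinates
other than $i$. Then $0\le e_i\le b$ and $\E e_i\le d^2V_i(g)$. On every line in direction
$i$ we have $\max h-c\min h\le T_\rho e_i$, as one sees by using the same noise on the other
coordinates at both points. Theorem~\ref{thm:hyper} provides $r\in(1,2)$, depending only on
$d$ and $\rho$, such that
\begin{equation}\label{eq:small}
\sum_{i\notin J}\|T_\rho e_i\|_2^2\le\sum_{i\notin J}\|e_i\|_r^2
\le\sum_{i\notin J}\big(b^{r-1}d^2V_i(g)\big)^{2/r}=O\big(n^{-(2/r-1)/4}\big)=o(1).
\end{equation}

\emph{Comparison with a lognormal variable.} Start from $h_0=\E[h\mid\bX_J]$, and reveal the
other $n'=n-|J|$ coordinates one at a time. This gives a martingale $h_0,\dots,h_{n'}=h$. If
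coordinate $i$ is revealed at step $j$, put $\eta_j=\E[T_\rho e_i\mid\text{past}]\in[0,b]$.
Given the past, $\max h_j-c\min h_j\le\eta_j$. So $h_j$ ranges over an interval of length at
most $(c-1)h_{j-1}+\eta_j$, and its conditional variance is at most a quarter of the square
of this length. By \eqref{eq:small}, $\sum_j\E\eta_j^2=o(1)$.

Fix a mollification $\psi$ of $x\mapsto\min\{x,K\}$. It is concave and has bounded
derivatives. Put
\[
\psi_j(x)=\E\,\psi\big(xe^{\theta_jZ-\theta_j^2/2}\big),\qquad
\theta_j=\tfrac12(c-1)\sqrt{n'-j}.
\]
The $\psi_j$ are concave, and their first three derivatives are uniformly bounded. Taylor's
theorem gives $\psi_{j-1}(x)=\psi_j(x)+\frac18(c-1)^2x^2\psi_j''(x)+O(\eps^3)$ on $[0,b]$.
Since $\psi_j''\le0$, it also gives
\begin{align*}
\E[\psi_j(h_j)\mid\text{past}]
&\ge\psi_j(h_{j-1})+\tfrac18\big((c-1)h_{j-1}+\eta_j\big)^2\psi_j''(h_{j-1})
-O(\eps^3+\eta_j^3)\\
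&\ge\psi_{j-1}(h_{j-1})-O(\eps^3+\eps\eta_j+\eta_j^2).
\end{align*}
The expected errors sum to $o(1)$, because
$\eps\sum_j\E\eta_j\le\eps\sqrt n\,(\sum_j\E\eta_j^2)^{1/2}$. Thus
$\E\psi(h)\ge\E\psi_0(h_0)-o(1)$. Now $\theta_0\to\mu$, and $\psi$ can be taken as close to
$\min\{\cdot,K\}$ as we like in the supremum norm. Using \eqref{eq:Psi}, we conclude that
\begin{equation}\label{eq:lognormal}
\E\min\{h,K\}\ge\E\Psi(h_0)-o(1)\ge\Psi(1)\,\E\min\{h_0,1\}-o(1).
\end{equation}

\emph{The coordinates in $J$.} Let $g_0=\E[g\mid\bX_J]$, so that $h_0=T_\rho g_0$. Both
functions have mean $\E g$, and $T_\rho$ is a contraction in $L_1$. Therefore
\[
\E(\E g-h_0)_+\le\E(g_0-\E g)_+\le\sum_{i\in J}\E\big(g(\bX)-g(\bX^{(i)})\big)_+
\le V(g)+|J|(c-1)b.
\]
The second inequality follows from Jensen's inequality, by resampling the coordinates in $J$
one at a time. The third is \eqref{eq:diff}. Since $|J|(c-1)\to0$, we get
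$\E\min\{h_0,1\}\ge\min\{\E g,1\}-V(g)-o(1)$.

Together with \eqref{eq:smooth} and \eqref{eq:lognormal}, this proves \eqref{eq:grid} up to
an additional error $O(\sqrt{1-\rho})$. All estimates were uniform in $g$. Let $n\to\infty$
and then $\rho\to1$.
\end{proof}

\begin{claim}\label{claim:anyspace}
For fixed $b$, inequality \eqref{eq:grid} holds uniformly over all products of $n$ finite
probability spaces and all functions $g$ with values in $[0,b]$.
\end{claim}
\begin{proof}
Independently for each $i$, draw $d$ independent copies $W_{i,1},\dots,W_{i,d}$ of $X_i$.
Define $g_W(u)=g(W_{1,u_1},\dots,W_{n,u_n})$ for $u\in[d]^n$, and let $m_W$ be its average
over $u$. For each $u$, the variable $g_W(u)$ has the law of $g(\bX)$. Also
$\E_WV(g_W)=(1-1/d)V(g)$.

Partition $[d]^n$ into the orbits of adding $(1,\dots,1)$ modulo $d$. The $d$ values of $g_W$
on an orbit are independent, so their average has variance at most $b^2/d$. By convexity the
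same holds for $m_W$, and so $\E_W\min\{m_W,1\}\ge\min\{\E g,1\}-b/\sqrt d$. Apply
Claim~\ref{claim:grid} to $g_W$ and average over $W$. This gives \eqref{eq:grid} up to an
additional error $b/\sqrt d$. Let $n\to\infty$ and then $d\to\infty$.
\end{proof}

It remains to show that truncating $f$ removes about as much violation as it removes mass.

\begin{proof}[Proof of Lemma~\ref{lem:single} when $\eps\sqrt n\to2\mu$]
Pass to a subsequence on which $t_b=\lim_n\E(f-b)_+$ exists for every positive integer $b$.
These numbers decrease to a limit $t_\infty$. Fix $b$, and let $g=\min\{f,b\}$ and
$h=\max\{f,b\}$. In \eqref{eq:layers}, the events for $g$ and for $h$ are contained in the
event for $f$. The first is empty unless $t<b$, and the second is empty unless $t\ge cb$.
Hence $V(g)+V(h)\le V(f)$.

Let $\tilde h$ be given by Lemma~\ref{lem:repair}. The successive ratios of its Doob
martingale have conditional mean one and lie in $[c^{-2},c^2]$. So
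$\E\tilde h^2\le(1+b)^2(1+(c^2-1)^2)^n=O(b^2)$. For every positive integer $b'$,
\[
\E(f-b')_+\le\E(h-\tilde h)_++\E(\tilde h-b')_+\le V(h)+O(b^2/b').
\]
Letting $n\to\infty$ and then $b'\to\infty$ gives $\liminf V(h)\ge t_\infty$. Thus
$\limsup V(g)\le\lambda-t_\infty$, while $\E g\to1-t_b$. By Claim~\ref{claim:anyspace},
\[
\liminf\E\min\{f,K\}\ge\liminf\E\min\{g,K\}\ge\Psi(1)\,(1-\lambda-t_b+t_\infty).
\]
Letting $b\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:value}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, let
$G=\E(1-e^{k-N})_+=1-\E\min\{1,e^{k-N}\}$. Apply Lemma~\ref{lem:single} to each $L_y$ with
$K=e^k$. The error is uniform in $y$, so Claim~\ref{claim:dp} gives
\[
\sup_{\cO}\big\{P(\cO)-e^kQ(\cO)\big\}=1-\E_y\E\min\{L_y,e^k\}\le1-(1-n\delta)(1-G)+o(1).
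\]
The right side equals $n\delta+(1-n\delta)G+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
We have $I_n^*\le k$ if and only if $B_n(\eps,\delta,k)\le\beta$. In part 1,
Theorem~\ref{thm:limit} gives
$B_n(\eps,\delta,n\kappa+t\sigma\sqrt n)\to1-(1-\lambda)\Phi(t)$ for each fixed $t$. In part
2, a Gaussian integral shows that for each fixed $k$,
\[
B_n(\eps,\delta,k)\to\lambda+(1-\lambda)\big(\Phi(\mu/2-k/\mu)-e^k\Phi(-\mu/2-k/\mu)\big).
\]
Each limit decreases continuously and strictly from $1$ to $\lambda$. So it crosses $\beta$
at exactly one point, and the corollary follows.
\end{proof}

{\small
\begin{thebibliography}{DMNS06}

\bibitem[BGH+23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and
J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive
generalization. In \emph{STOC}, 2023.

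\bibitem[CT80]{CT80}
M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving
mappings. \emph{Proceedings of the AMS}, 78, 1980.

\bibitem[DDR20]{DDR20}
J.~Dong, D.~Durfee, and R.~Rogers. Optimal differential privacy composition for exponential
mechanisms. In \emph{ICML}, 2020.

\bibitem[DFH+15]{DFH15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in
adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

\bibitem[DKM+06]{DKM06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy
via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private
data analysis. In \emph{TCC}, 2006.

\bibitem[DR19]{DR19}
D.~Durfee and R.~Rogers. Practical differentially private top-$k$ selection with
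pay-what-you-get composition. In \emph{NeurIPS}, 2019.

\bibitem[DRS22]{DRS22}
J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal
Statistical Society, Series B}, 84, 2022.

\bibitem[FLT26]{FLT26}
V.~Feldman, X.~Lyu, and K.~Talwar. Lower bounds for memorization, privacy and replicability
from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

\bibitem[Fri98]{Fri98}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates.
\emph{Combinatorica}, 18, 1998.

\bibitem[GKK+23]{GKK23}
B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. User-level differential
privacy with few examples per user. arXiv:2309.12500, 2023.

\bibitem[JR13]{JR13}
M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with
applications to data privacy. \emph{SIAM Journal on Computing}, 42, 2013.

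\bibitem[KKL88]{KKL88}
J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In
\emph{FOCS}, 1988.

\bibitem[LCZ26]{LCZ26}
C.~H. Lampert, M.~Cairney-Leeming, and H.~Zakerinia. From privacy to generalization: Linear
max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[RRST16]{RRST16}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and
post-selection hypothesis testing. In \emph{FOCS}, 2016. arXiv:1604.03924.

\bibitem[SZ20]{SZ20}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual
information. In \emph{COLT}, 2020.

\end{thebibliography}
}

\appendix
\section{Probabilistic Tools}\label{app:tools}

We use three classical inequalities.
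\begin{itemize}
\item \emph{Hoeffding's lemma.} If $Y$ lies in an interval of length $\eps$, then
$\E e^{s(Y-\E Y)}\le e^{s^2\eps^2/8}$ for all real $s$.
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $a$ ever
exceeds $b$ with probability at most $a/b$.
\item \emph{The Berry--Esseen theorem.} Let $Y$ have variance $\sigma^2$. The distribution
function of a sum of $n$ independent copies of $Y$ is uniformly within
$O(\E|Y-\E Y|^3/(\sigma^3\sqrt n))$ of the Gaussian one with the same mean and variance.
\end{itemize}

For $g:[d]^n\to\mathbb R$, the \emph{noise operator} is defined by
$T_\rho g(\bx)=\E g(\bx')$. Here each entry of $\bx'$ is independently copied from $\bx$ with
probability $\rho$, and is otherwise drawn uniformly.

\begin{lemma}\label{lem:noise}
$\|T_\rho g-g\|_2^2\le(1-\rho)\sum_i\E\big(g(\bX)-g(\bX^{(i)})\big)_+^2$.
\end{lemma}
\begin{proof}
Let $g=\sum_{S\subseteq[n]}g_S$ be the orthogonal decomposition \cite[Chapter 8]{OD14}. The
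left side is $\sum_S(1-\rho^{|S|})^2\|g_S\|_2^2\le(1-\rho)\sum_S|S|\,\|g_S\|_2^2$. For each
$i$, the sum $\sum_{S\ni i}\|g_S\|_2^2$ equals $\frac12\E(g(\bX)-g(\bX^{(i)}))^2$, which by
symmetry is the $i$th term of the sum in the statement.
\end{proof}

\begin{theorem}[{General Hypercontractivity \cite[Chapter 10]{OD14}}]\label{thm:hyper}
Let $q>2$, $r=q/(q-1)$, and $0\le\rho\le(q-1)^{-1/2}d^{1/q-1/2}$. Then
$\|T_\rho g\|_2\le\|g\|_r$ for every $n$ and every $g:[d]^n\to\mathbb R$.
\end{theorem}

The upper limit on $\rho$ tends to $1$ as $q\downarrow2$. So for every $d$ and every
$\rho<1$, the inequality holds with some $r\in(1,2)$.

\end{document}
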